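# A short convergence proof for the projected iteration for cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Anitescu and Tasora proved that their projected Gauss-Seidel and Jacobi iteration for symmetric cone complementarity problems decreases a quadratic objective, and that its accumulation points are solutions. Their result assumes uniform bounds on the iteration matrices and a positivity condition on the steps. We prove it at full strength from one identity, obtained by expanding a single orthogonality relation. For a positive semidefinite matrix, under the same conditions, the identity also shows that the objective tends to its infimum. In contact problems with a feasible velocity, the velocities then converge whether or not the friction cone is pointed.

**Keywords** Cone complementarity · projected Gauss-Seidel · matrix splitting · frictional contact

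## 1 Introduction

In the convex model of rigid bodies with friction introduced in [1], every time step leads to a cone complementarity problem. A standard solver for this problem is the projected iteration of Anitescu and Tasora [2]; see [3] for a recent account. Their main result [2, Theorem 3] says that, under assumptions recalled in Section 3, each step decreases a quadratic objective and each accumulation point is a solution.

One way to prove such a result is the fixed-point argument of Mangasarian [9], presented by Murty [11] and carried over to cones in [2]. It needs a characterization of solutions as fixed points and a weighted inequality for projections. It then extracts convergent subsequences from two sequences of matrices and passes to the limit inside the projection.

Another way is to regard the iteration as a matrix splitting. This is done for the orthant in [5, Section 5.3], for second-order cones in [7], and for separable convex terms in [12]. It is the shortest earlier argument that we know, and it can be adapted to the present iteration. It uses the complementarity relation of each subproblem twice. The first use gives descent, after a nonnegative term is discarded. The second gives complementarity in the limit, once the subproblem solutions are seen to approach the same point as the iterates.

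Our observation is that the discarded term is already the complementarity gap at the current iterate. Keeping it gives an exact identity,

$$\text{decrease of the objective}\;=\;\lambda\cdot\text{gap}\;+\;\text{quadratic form in the step},$$

where $\lambda$ is the relaxation parameter. Both conclusions of the theorem can be read from this line. None of the four ingredients of the fixed-point argument is needed. The slack vector and the expansion of the objective come from the splitting argument, and the saving over that argument is smaller: we remove its second stage, the limit in the subproblem's complementarity relation.

We also reprove the two companion results [2, Theorem 4 and Corollary 1] by standard arguments. Finally, we combine the identity with a summability device of Boyle and Dykstra [4] to treat semidefinite problems whose iterates have no accumulation point. For the orthant more is known: a regular splitting of a solvable symmetric semidefinite problem has convergent iterates [6,8]. All proofs below are self-contained.

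## 2 The Time-Stepping Subproblem

### 2.1 Complementarity over a product of cones

Let $\Upsilon=\Upsilon^1\times\dots\times\Upsilon^{n_k}\subset\mathbb R^{n_c}$ be a product of nonempty closed convex cones, and write $x=(x_1,\dots,x_{n_k})$ accordingly. The dual of a cone $C$, which is the negative of its polar, is the closed cone

$$C^*=\{s:\langle s,y\rangle\ge0\text{ for all }y\in C\}.$$

The dual $\Upsilon^*$ is the product of the duals of the factors. Given a symmetric matrix $N$ and a vector $q$, the problem is to find $x$ such that

$$\text{(CCP)}\qquad x\in\Upsilon,\qquad Nx+q\in\Upsilon^*,\qquad\langle x,Nx+q\rangle=0.$$

Each block contributes a nonnegative term to the scalar product, so this is equivalent to the blockwise formulation in [2]. The associated objective is

$$f(x)=\tfrac12\langle x,Nx\rangle+\langle q,x\rangle.$$

### 2.2 The contact problem

In the contact problem, $x_i=(\gamma_n,\gamma_u,\gamma_v)$ is the impulse at contact $i$, and $\Upsilon^i$ is the Coulomb cone defined by $\gamma_n\ge0$ and $\sqrt{\gamma_u^2+\gamma_v^2}\le\mu^i\gamma_n$. The data and the resulting velocity are

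$$N=D^TM^{-1}D,\qquad q=D^TM^{-1}\tilde k+b,\qquad v(x)=M^{-1}(\tilde k+Dx).$$

Here $M$ is the symmetric positive definite mass matrix, $D$ collects the contact directions, and $\tilde k$ is the momentum in the absence of contact impulses. The blocks of $b$ are $(\Phi^i/h,0,0)$, where $\Phi^i$ is the signed distance at contact $i$ and $h>0$ is the time step. These formulas give

$$\|M^{1/2}(v(x)-v(x'))\|^2=\langle x-x',N(x-x')\rangle.\tag{1}$$

The friction cone of the configuration is *pointed* if $y\in\Upsilon$ and $Dy=0$ force $y=0$.

## 3 Convergence Theory

We need one property of the Euclidean projection $\Pi_C$ onto a closed convex cone $C$. It is part of Moreau's decomposition [10].

**P** If $p=\Pi_C(z)$, then $p-z\in C^*$ and $\langle p,p-z\rangle=0$.

Indeed, for $y\in C$ the function $t\mapsto\|p+ty-z\|^2$ on $t\ge0$ is smallest at $t=0$, so $\langle y,p-z\rangle\ge0$. For $y=p$ the same holds on $t\ge-1$, so the derivative at $0$ vanishes.

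Fix $0<\lambda\le1$, $\omega>0$ and $x^0\in\Upsilon$. With $d^r=x^{r+1}-x^r$, the iteration of [2] is

$$p^r=\Pi_\Upsilon\big(x^r-\omega B^r(Nx^r+q+K^rd^r)\big),\qquad x^{r+1}=\lambda p^r+(1-\lambda)x^r.\tag{2}$$

The matrix $B^r$ multiplies block $i$ by a number $\eta_i^r>0$, and $K^r$ is strictly block triangular. Since $\Pi_\Upsilon$ acts blockwise, (2) determines the blocks of $x^{r+1}$ one after another. By convexity, every $x^r$ lies in $\Upsilon$. Put

$$H^r=(\lambda\omega B^r)^{-1}+K^r.$$

The assumptions are as follows.

**A1** The symmetric matrix $N$ is positive semidefinite.

**A2** For some $\alpha>0$ and all $r$, $B^r\succ\alpha I$.

**A3** For some $\beta>0$ and all $r$, $\langle d^r,(H^r-\frac12N)d^r\rangle\ge\beta\|d^r\|^2$.

**A4** The sequence $K^r$ is bounded.

Assumptions A1–A3 are those of [2]. Assumption A4 appears in the statement of [2, Theorem 3] and is inherited by the results deduced from it. That theorem also assumes A1 and an upper bound on $B^r$, neither of which we need for it.

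**Theorem 1** *Let $N$ be symmetric and assume A2–A4. Then*

$$f(x^{r+1})-f(x^r)\le-\beta\|x^{r+1}-x^r\|^2\quad\text{for all }r,$$

*and every accumulation point of the sequence $x^r$ solves (CCP).*

*Proof* Let $s^r=Nx^r+q+H^rd^r$. Since $p^r=x^r+d^r/\lambda$, the point projected in (2) is $p^r-\omega B^rs^r$. Applying P to each block and dividing by $\omega\eta_i^r$ gives

$$s^r\in\Upsilon^*,\qquad\langle\lambda x^r+d^r,s^r\rangle=0.$$

Expand the last equation, using $\langle d^r,Nx^r+q\rangle=f(x^{r+1})-f(x^r)-\frac12\langle d^r,Nd^r\rangle$. The result is

$$\boxed{\,f(x^r)-f(x^{r+1})=\lambda\langle x^r,s^r\rangle+\langle d^r,(H^r-\tfrac12N)d^r\rangle.\,}\tag{3}$$

The first term on the right is nonnegative, because $x^r\in\Upsilon$ and $s^r\in\Upsilon^*$. The second is at least $\beta\|d^r\|^2$ by A3. This proves the inequality.

Suppose that a subsequence of $x^r$ tends to $\bar x$. The monotone sequence $f(x^r)$ then tends to $f(\bar x)$, so (3) forces $\langle x^r,s^r\rangle\to0$ and $d^r\to0$. The matrices $H^r$ are bounded by A2 and A4, so $s^r\to N\bar x+q$ along the subsequence. Hence $\langle\bar x,N\bar x+q\rangle=0$. Both cones are closed, so $\bar x\in\Upsilon$ and $N\bar x+q\in\Upsilon^*$. □

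This completes the proof of the main theorem. The next two statements recover [2, Theorem 4 and Corollary 1], which concern the existence of accumulation points and their velocities.

**Theorem 2** *Assume A1–A4. The sequence $x^r$ is bounded, or there is a nonzero $y\in\Upsilon$ with $Ny=0$. In either case, any two accumulation points $z,z'$ satisfy $Nz=Nz'$.*

*Proof* By A1, $\langle y,Ny\rangle\le0$ implies $Ny=0$. If $\Upsilon$ contains no nonzero null vector of $N$, compactness of the unit sphere therefore gives $\sigma>0$ with $\langle y,Ny\rangle\ge2\sigma\|y\|^2$ on $\Upsilon$. The sequence is then bounded, since

$$\sigma\|x^r\|^2-\|q\|\,\|x^r\|\le f(x^r)\le f(x^0).$$

Accumulation points $z,z'$ solve (CCP) by Theorem 1, so

$$\langle z-z',N(z-z')\rangle=-\langle z,Nz'+q\rangle-\langle z',Nz+q\rangle\le0.$$

Thus $Nz=Nz'$. □

**Corollary 1** *For a contact problem with a pointed friction cone, assume A2–A4. Then the sequence $x^r$ is bounded, and its accumulation points are solutions that all have the same velocity.*

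*Proof* The matrix $N=D^TM^{-1}D$ satisfies A1 and has the same kernel as $D$. Pointedness therefore excludes the second alternative of Theorem 2. The remaining claims follow from Theorems 1 and 2 and from (1). □

These results give no limit when the impulses tend to infinity. Identity (3) remains useful in that case, because square-summable steps allow the iterates to grow only like $\sqrt r$. This is the device we borrow from [4].

**Theorem 3** *Assume A1–A4. Then $f(x^r)\to f_*:=\inf_\Upsilon f$. If $f_*>-\infty$, then $N^{1/2}x^r$ converges to a limit that depends only on $N$, $q$ and $\Upsilon$. This limit equals $N^{1/2}z$ whenever $z$ solves (CCP).*

*Proof* If the first claim fails, monotonicity gives $y\in\Upsilon$ and $\epsilon>0$ with $f(x^r)\ge f(y)+\epsilon$ for all $r$. Summing (3) shows that $\langle x^r,s^r\rangle\to0$ and $\sum_r\|d^r\|^2<\infty$. By the Cauchy-Schwarz inequality,

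$$\|x^r-y\|\le\|x^0-y\|+\sum_{j<r}\|d^j\|=O(\sqrt r).$$

Now use convexity of $f$, the inequality $\langle y,s^r\rangle\ge0$, and the bound on $H^r$. For some $c>0$ and all $r\ge1$,

$$\epsilon\le f(x^r)-f(y)\le\langle x^r-y,\,s^r-H^rd^r\rangle\le\langle x^r,s^r\rangle+c\sqrt r\,\|d^r\|.$$

Hence $\|d^r\|^2\ge\epsilon^2/(4c^2r)$ for large $r$, which contradicts summability.

Let $f_*$ be finite. For $x,x'\in\Upsilon$ we have

$$\tfrac14\|N^{1/2}(x-x')\|^2=f(x)+f(x')-2f\big(\tfrac{x+x'}2\big)\le f(x)+f(x')-2f_*.$$

Thus $N^{1/2}$ maps all minimizing sequences to Cauchy sequences with a common limit. If $z$ solves (CCP), the constant sequence $z$ is minimizing, because $f(y)-f(z)\ge\langle y-z,Nz+q\rangle\ge0$ for $y\in\Upsilon$. □

**Corollary 2** *For a contact problem, assume A2–A4 and that some velocity $u$ is feasible, meaning $D^Tu+b\in\Upsilon^*$. Then $v(x^r)$ converges, and its limit equals $v(z)$ whenever $z$ solves (CCP).*

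*Proof* For $x\in\Upsilon$ we have $\langle b,x\rangle\ge-\langle u,Dx\rangle$, so

$$f(x)\ge\tfrac12\langle Dx,M^{-1}Dx\rangle+\langle M^{-1}\tilde k-u,Dx\rangle.$$

The right side is a strictly convex quadratic in $Dx$ and is therefore bounded below. Apply Theorem 3 and (1). □

If the bodies do not interpenetrate, then every $\Phi^i\ge0$, and $u=0$ is feasible.

## 4 Implementation

For a Gauss-Seidel sweep, A3 can be checked in advance by the classical computation (compare [9]). Let $K^r$ be the strictly lower or strictly upper block part of $N$, and let $\eta_i^r=\eta_i$ be independent of $r$. Then A2 and A4 hold. The off-diagonal blocks cancel in the quadratic form, leaving

$$\langle d,(H^r-\tfrac12N)d\rangle=\sum_i\Big(\frac{\|d_i\|^2}{\lambda\omega\eta_i}-\frac12\langle d_i,N_{ii}d_i\rangle\Big).$$

So A3 holds if $\lambda\omega\eta_i\|N_{ii}\|<2$ for every diagonal block $N_{ii}$, in the spectral norm.

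## 5 Examples

Both examples have the algebraic form of Section 2.2, with $\mu^i=1$, $b=0$, $M=I$, $B^r=I$, $\lambda=1$ and $\omega=\frac12$.

### 5.1 Divergent impulses with convergent velocities

Take one contact, with $Dx=(\gamma_n-\gamma_u,\gamma_v)$, $\tilde k=(0,-1)$ and $K^r=0$. Then $H^r=2I$ and $\|N\|=2$, so A1–A4 hold with $\beta=1$. The objective is $f(x)=\frac12\|v(x)\|^2-\frac12$.

At the points $(\sqrt{t^2+1},t,1)\in\Upsilon$, the velocity tends to $0$ as $t\to\infty$. However, $v(x)=0$ requires $\gamma_n=\gamma_u$ and $\gamma_v=1$, which is impossible in $\Upsilon$. The infimum of $f$ is not attained, so (CCP) has no solution. Theorem 1 gives $\|x^r\|\to\infty$, while Theorem 3 gives $v(x^r)\to0$.

### 5.2 The need for a bound on $K^r$

The statement of [2, Corollary 1] names only A2 and A3. We check that the inherited assumption A4 cannot be omitted.

Take two contacts with $D=I$, so that the friction cone is pointed. Let $\tilde k=-a$, where the ball of radius $3$ about $a$ lies in $\Upsilon$. Then $v(x)=x-a$, and $a$ is the only solution. For a unit vector $e\in\mathbb R^3$, set

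$$x^r=a+(2^{-r}e,\xi^r),\qquad\xi^r=\tfrac{r+2}{r+1}\big(\cos\log(r+1),\ \sin\log(r+1),\ 0\big).$$

Let the only nonzero block of $K^r$ be $K^r_{21}=2^{r+1}(2\xi^{r+1}-\xi^r)e^T$.

Substitution gives $s^r=0$. The point projected in (2) is therefore $x^{r+1}\in\Upsilon$, and (2) holds. Identity (3) was derived without A3 or A4, and it shows that the quadratic form in A3 equals

$$f(x^r)-f(x^{r+1})\ge\frac1{(r+1)(r+2)}.$$

Since $\|d^r\|=O(1/(r+1))$, A3 holds for some $\beta>0$. Yet the accumulation points fill a circle. They have distinct velocities, and none is a solution.

## 6 Conclusions

Under A2–A4, the convergence theorem of Anitescu and Tasora follows from the orthogonality of a conic projection to its residual. Written as identity (3), this relation controls the step and the complementarity gap together. For positive semidefinite $N$ it also gives convergence of the objective to its infimum, and hence convergence of the velocities in contact problems with a feasible velocity. Convergence of the impulses themselves is claimed neither here nor in the theorems of [2], and Section 5.1 shows that it can fail under A1–A4.

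## A Notations

- $\Upsilon$, $\Upsilon^*$, $\Pi_\Upsilon$: the product cone, its dual, and the projection onto $\Upsilon$.
- $N$, $q$, $f$: the matrix, constant vector and objective of (CCP).
- $M$, $D$, $v(x)$: mass matrix, contact directions, and velocity produced by the impulse $x$.
- $\lambda$, $\omega$, $B^r$, $K^r$: parameters of (2), combined in $H^r=(\lambda\omega B^r)^{-1}+K^r$.
- $p^r$, $d^r$, $s^r$: the projection in (2), the step $x^{r+1}-x^r$, and the slack $Nx^r+q+H^rd^r$.
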